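# Fetch-and-Send Online Learning on Networks: Regret Is at Most Quasi-Polynomial in the Packing Number, and Can Exceed Its Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online convex optimization on a network of $N$ agents that an adversary activates one at a time. The active agent may fetch information from its neighbors before it predicts and send information to them afterwards. The minimax regret over $T$ rounds is known to lie between $\sqrt{\rho T}$ and $\sqrt{\gamma T}$, where $\rho$ is the packing number of the network and $\gamma$ is its domination number. We show that neither bound is the answer in general. On every network, a deterministic algorithm has regret $(2\rho\log NT)^{O(\log 2\rho)}\sqrt T$. For bounded $\rho$ this is optimal up to logarithmic factors, although $\gamma$ can be polynomial in $N$. On some networks, every algorithm has regret $\Omega(\rho^{0.54}\sqrt T)$, even if the agents know the network and share a clock. The upper bound extends to multitask learning with optimal dependence on the task variance.

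## 1 INTRODUCTION

Many learning systems serve requests at several sites, and no site controls where the next request arrives. An advertising server or a sensor that receives a request has time to consult the machines next to it, but not the whole network. It therefore acts on part of the past, without knowing what has happened elsewhere.

We study this situation in the fetch-and-send model of Achddou et al. (2024). Agents occupy the vertices of a graph. In each round an adversary activates one of them, and only the edges at that agent carry messages. The goal is small total regret.

Two graph parameters appear in the known bounds. If every agent delegates its predictions to a neighbor in a smallest dominating set, the regret is $O(\sqrt{\gamma T})$ (Cesa-Bianchi et al., 2020; Achddou et al., 2024). If the adversary activates $\rho$ agents with disjoint neighborhoods, they cannot communicate, and the regret is $\Omega(\sqrt{\rho T})$ (Achddou et al., 2024). The ratio $\gamma/\rho$ can be of order $\sqrt N$. It has been open whether a small packing number guarantees small regret, and whether $\sqrt{\rho T}$ is attainable.

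Agents can forward everything they know. Then, among any $\rho+1$ rounds, one is played with knowledge of another. By Dilworth's theorem the rounds split into $\rho$ chains, and one learner per chain would give regret $O(\sqrt{\rho T})$. The difficulty is that an agent cannot find its chain. It cannot tell whether another agent is already continuing from the same information.

**Contributions.** We answer both questions.

- A small packing number does guarantee small regret. Theorem 1 gives regret $(2\rho\log NT)^{O(\log2\rho)}\sqrt T$ on every network. It rests on a deterministic inequality for betting on an unknown partial order of bounded width.
- The rate $\sqrt{\rho T}$ is not attainable, even up to logarithmic factors. Theorem 2 gives networks of size polynomial in $\rho$ on which the regret is $\Omega(\rho^{0.54}\sqrt T)$.

We do not determine the exact worst-case dependence on $\rho$, and the algorithm is not computationally efficient.

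**Prior Work.** Cesa-Bianchi et al. (2020) introduced online learning with asynchronously activated agents whose losses are shown to their neighbors. Achddou et al. (2024) studied fetching and multiple tasks, and their paper is the closest to ours. Hsieh et al. (2022) allow general feedback patterns and bound the regret through the total delay. That quantity can be quadratic in $T$ already when $\rho=2$. Appendix A discusses further work and the tools we borrow.

## 2 ASYNCHRONOUS ONLINE LEARNING ON A NETWORK

Let $G$ be an undirected graph on $N\ge2$ agents. Let $\mathcal N_i$ consist of agent $i$ and its neighbors. The *packing number* $\rho$ is the largest number of agents whose sets $\mathcal N_i$ are pairwise disjoint. Achddou et al. (2024) denote it by $\alpha_2(G)$. The *domination number* $\gamma$ is the smallest number of sets $\mathcal N_i$ that cover all agents. Always $\rho\le\gamma$.

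Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$. In round $t=1,\dots,T$:

1. The adversary activates an agent $i_t$, which may fetch information from $\mathcal N_{i_t}$.
2. The agent predicts $x_t\in\mathcal X$ and pays a convex loss $\ell_t(x_t)$. It observes a subgradient $g_t\in\partial\ell_t(x_t)$ with $\|g_t\|\le1$.
3. The agent may send information to $\mathcal N_{i_t}$.

There is no other communication, and message length is unrestricted. For comparators $U=(u_1,\dots,u_N)\in\mathcal X^N$ with mean $\bar u$, the regret and the task variance are

$$R_T(U)=\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u_{i_t})\big),\qquad \sigma^2(U)=\frac1{N-1}\sum_{i=1}^N\|u_i-\bar u\|^2 .$$

The single-task problem is the case $\sigma(U)=0$.

The *causal order* $\prec$ on rounds is the transitive closure of the relation "$s<t$ and $\mathcal N_{i_s}\cap\mathcal N_{i_t}\neq\emptyset$". Information from round $s$ can reach round $t$ only if $s\prec t$. The *width* of a partial order is the largest size of a set of pairwise incomparable elements. Incomparable rounds have disjoint neighborhoods, so the causal order has width at most $\rho$.

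## 3 ALGORITHM DESIGN

In §3.1 we isolate a betting problem on partial orders. In §3.2 we turn its solution into a network algorithm. The agents know $N$, $T$, an integer $w\ge\rho$, and a bound $\nu$ on $\sigma(U)$. They need no other knowledge of the graph.

### 3.1 Betting on an Unknown Partial Order

Name each round by its agent and that agent's activation count. There are $n=NT$ possible names.

**Definition 1.** A *history* is a set $P$ of at most $T$ names, a partial order on $P$ of width at most $w$, and vectors $X_t\in\mathcal X$ for $t\in P$. The *view* of $t$ consists of its name and the history restricted to $\{s:s\prec t\}$. A quantity attached to $t$ is *predictable* if it is a fixed function of the view. A *betting rule* is a predictable vector $b_t\in\mathbb R^d$, and its *gain* is $\sum_{t\in P}\langle b_t,X_t\rangle$.

Set

$$\lambda=\lceil\log_2T\rceil+1,\quad p=\lceil(4w+1)\log_2(n+1)\rceil,\quad \Lambda=2^{14}w^4\lambda^4p,\quad K=\Lambda^{2+2\log_2w}.$$

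**Proposition 1.** There is a betting rule such that, on every history,

$$\sum_{t\in P}\langle b_t,X_t\rangle\ \ge\ \Big\|\sum_{t\in P}X_t\Big\|-K\sqrt T. \tag{1}$$

Here is the idea. Betting twice the visible sum gains the squared norm of the total, minus the inner products of all equal or incomparable pairs. If two sets of rounds are mutually incomparable, one of them has at most half the available width. The error can therefore be bounded by a product of two deviations, one at full width and one at half width. This gives a recursion of depth $O(\log 2w)$.

A rule designed for a small width must remain safe when unseen rounds make the true width larger. We arrange this by securing gains at regular intervals and raising the stakes slowly.

### 3.2 Forward-and-Bet

Every agent stores all records that it receives. The record of round $t$ contains its name, the names of all $s\prec t$, and a vector $X_t$. Let $\eta=\nu\sqrt{(N-1)/T}$.

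**Algorithm 1: Forward-and-Bet, for the agent active in round $t$**

1. Fetch all records stored in $\mathcal N_{i_t}$, and compute $b_t$ by the rule of Proposition 1.
2. Let $z_t=\eta\sum_{s<t:\,i_s=i_t}X_s$ and $y_t=b_t+z_t$. Predict $x_t=y_t/\max\{1,\|y_t\|\}$.
3. Observe $g_t$. If $\|y_t\|>1$ and $\langle g_t,x_t\rangle<0$, set $X_t=-g_t+\langle g_t,x_t\rangle x_t$. Otherwise set $X_t=-g_t$.
4. Send the fetched records and the new record to all of $\mathcal N_{i_t}$.

By induction, step 1 returns exactly the records of the rounds $s\prec t$, so the agent knows its view.

## 4 ANALYSIS OF REGRET

### 4.1 Upper Bound

**Theorem 1 (Regret on every network).** For every network with $\rho\le w$, every sequence of activations and losses, and every $U$ with $\sigma(U)\le\nu$, Algorithm 1 satisfies

$$R_T(U)\le\big(K+\nu\sqrt{N-1}\big)\sqrt T,\qquad K=(2w\log NT)^{O(\log2w)} .$$

Proposition 1 and Theorem 1 are proved in Appendix B. The guarantee is deterministic, so it also holds against adaptive adversaries. It does not depend on $d$.

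**Remark 1.** (Optimality for bounded packing number.) For every network, every algorithm and $\nu<1$, Achddou et al. (2024) show that the worst-case regret over $\sigma(U)\le\nu$ is at least

$$\tfrac13\max\big\{\sqrt{1+\nu^2(N-1)},\ \sqrt\rho\big\}\sqrt T .$$

For $w=\rho=O(1)$, Theorem 1 matches this up to a factor polylogarithmic in $NT$. Their multitask upper bounds use local task variances and can be better when tasks vary slowly across the graph.

**Remark 2.** (The domination number does not determine the regret.) Apply the network construction of Appendix C.3 to the complement of a triangle-free graph with $m$ vertices. The result has $\rho\le4$, $\gamma\ge m/2$ and $N=O(m^2)$. The single-task bound improves from order $N^{1/4}\sqrt T$ to $\mathrm{polylog}(NT)\sqrt T$. Triangle-free graphs can have chromatic number $m^{\Omega(1)}$ (Kim, 1995). In that case any partition of the agents into groups with pairwise intersecting neighborhoods has $N^{\Omega(1)}$ parts, so one learner per group would not suffice.

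**Remark 3.** (Other communication models.) The proof uses only the width of the causal order. It therefore covers changing networks and arbitrary delays, provided that agents forward what they know and the width is at most $w$.

### 4.2 Lower Bound

**Theorem 2 (The square root of the packing number is not attainable).** For every $k\ge1$ there is a connected network with $5^k\le\rho\le5^k+2$ and $N\le\rho^{13}$ that has the following property. For every $T\ge\rho^2$ and every randomized algorithm, there is a fixed sequence of activations and linear losses on $[-1,1]$ on which the expected single-task regret is at least

$$\tfrac12\,(12/5)^k\sqrt T\ \ge\ 0.4\,\rho^{0.54}\sqrt T .$$

This holds even if the agents know the network, share random bits and see the global round number.

The proof is in Appendix C.

**Remark 4.** (Source of the extra regret.) At $T=\rho^2$, both $N$ and $T$ are polynomial in $\rho$. Hence no bound of the form $\sqrt{\rho T}\,\mathrm{polylog}(NT)$ holds on all networks. With a schedule announced in advance, Dilworth's theorem gives $O(\sqrt{\rho T})$. The extra factor is the cost of not knowing who else has been active.

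*Table 1: Single-task regret divided by $\sqrt T$.*

| | Previously known | This paper |
|---|---|---|
| Upper bound, every network | $O(\sqrt\gamma)$ | $(2\rho\log NT)^{O(\log2\rho)}$ |
| Upper bound, worst case with $\rho=O(1)$ | polynomial in $N$ | $\mathrm{polylog}(NT)$ |
| Lower bound, worst network | $\Omega(\rho^{1/2})$ | $\Omega(\rho^{0.54})$ |

## 5 CONCLUSION AND FUTURE DIRECTION

In the fetch-and-send model, the packing number determines the cost of the network up to quasi-polynomial equivalence and logarithmic terms. The square-root dependence that holds for known schedules fails for unknown ones.

Two limitations remain. The worst-case dependence on $\rho$ is only located between $\rho^{0.54}$ and a quasi-polynomial, and we do not know whether a polynomial upper bound holds. Also, Theorem 1 is information-theoretic: its constants are large, its messages contain whole histories, and we give no efficient way to evaluate the betting rule.

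## A LITERATURE REVIEW

**Chains of rounds.** Running one learner per chain is standard under delayed feedback (Weinberger and Ordentlich, 2002; Joulani et al., 2013). Bosek and Krawczyk (2010) partition any order of width $w$ online into $w^{O(\log w)}$ chains. These methods need a scheduler that sees all earlier elements, including those incomparable with the current one. Our agents do not have that information. The causal order and the heights used below are due to Lamport (1978).

**Betting and moment inequalities.** We use the upper expectations of Shafer and Vovk (2019). Rakhlin and Sridharan (2017) develop the correspondence between regret bounds and martingale inequalities. Securing part of the running gain is in the spirit of Dawid et al. (2011), and our dyadic decompositions follow the Rademacher–Menshov argument.

**Reductions.** The projection and surrogate gradient in Algorithm 1 come from Cutkosky and Orabona (2018) and Cutkosky (2020). Adding the predictions of two unconstrained learners follows Cutkosky (2019).

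## B PROOF OF PROPOSITION 1 AND THEOREM 1

Write ${\downarrow}t=\{s:s\preceq t\}$. A subset of a partial order is a *down-set* if it contains everything below each of its elements; *up-sets* are defined symmetrically. A subset is *convex* if it contains everything between any two of its elements. Down-sets, up-sets and intersections of convex sets are convex.

The *height* $h(t)\in\{0,\dots,T-1\}$ is the size of a longest chain strictly below $t$. It is predictable and strictly increasing along $\prec$, so at most $w$ elements share a height. The dyadic subintervals of $[0,2^{\lambda-1})$ form $\lambda$ *scales*, with lengths $1,2,\dots,2^{\lambda-1}$.

### B.1 Upper expectations and filters

For a real function $f$ of the history, define

$$\overline{\mathbb E}f=\inf\{c:\ \text{some betting rule has } c+\text{gain}\ge f\text{ on every history}\}.$$

Betting rules can be added and scaled. Hence $\overline{\mathbb E}$ is monotone, subadditive and positively homogeneous. It maps each constant to itself and each gain to zero; the empty history gives the lower bounds. We use no other properties.

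A *filter* $\Phi$ is a predictable $d\times d$ matrix $\Phi_t$ of operator norm at most 1. Its support is $\operatorname{supp}\Phi=\{t:\Phi_t\ne0\}$. If the support is nonempty and has width at most $k$, let

$$r_k(\Phi)=\frac{\|\sum_t\Phi_tX_t\|}{\sqrt{|\operatorname{supp}\Phi|}} .$$

Otherwise let $r_k(\Phi)=0$. Define

$$a_k=1+\sup_\Phi\big(\overline{\mathbb E}\,r_k(\Phi)^p\big)^{1/p}.$$

Then $a_0=1$ and $1\le a_k\le1+\sqrt T$. We will prove that

$$a_k\le\Lambda\sqrt{a_k\,a_{k'}}\qquad\text{for }1\le k\le w,\ \ k'=\lfloor k/2\rfloor. \tag{2}$$

Fix $k$, a filter $\Phi$ and an integer $L\in\{1,\dots,T\}$. Let $S$ be the set of $t\in\operatorname{supp}\Phi$ for which $\operatorname{supp}\Phi\cap{\downarrow}t$ has width at most $k$ and at most $L$ elements. Membership in $S$ is predictable. The set $S$ itself may have width as large as $w$.

Put $Y_t=\Phi_tX_t$ and $Y(C)=\sum_{t\in C}Y_t$ for $C\subseteq S$. From now on, convexity refers to the order on $S$. Call a set *narrow* if its width is at most $k'$, and *wide* otherwise. Since $2(k'+1)>k$, we have the following fact.

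> $(\ast)$ In a set of width at most $k$, two disjoint subsets with no comparable pair between them cannot both be wide.

### B.2 Controlling all convex sets

**Lemma 1.** There are functions $Z\ge Z'\ge1$ of the history, with $\overline{\mathbb E}Z^p\le(2a_k)^p$ and $\overline{\mathbb E}Z'^p\le(2a_{k'})^p$, that have the following property. For all disjoint convex $C,C'\subseteq S$ such that $C$ has width at most $k$,

$$\|Y(C)\|\le Z\sqrt{|C|}, \tag{3}$$

$$\Big|\sum_{t\in C}\langle Y_t,Y(C'\cap{\downarrow}t)\rangle\Big|\le Z\sqrt{|C|}\,\Big(1+\max_{t\in C}\|Y(C'\cap{\downarrow}t)\|\Big). \tag{4}$$

If $C$ is narrow, both hold with $Z'$ in place of $Z$.

*Proof.* A *code* is a pair $(A,A')$ of sets of at most $w$ names each. It describes the set of $t\in S$ such that ${\downarrow}t$ meets $A$ and does not meet $A'$. For a fixed code, membership in this set is predictable. There are at most $(n+1)^{2w}$ codes.

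On each history, every convex $C\subseteq S$ has a code. Take for $A$ the minimal elements of $C$. Take for $A'$ the minimal elements among the members of $S\setminus C$ that lie above a member of $C$. Both sets have at most $w$ elements, and by convexity no member of $C$ lies above a member of $A'$.

Fix a unit vector $e$, and consider two kinds of filters.

- For each code, describing a set $C$, take $\mathbf 1\{t\in C\}\Phi_t$.
- For each two codes, describing $C$ and $C'$, and each $\beta\in\{1,\dots,T\}$, take
$$\mathbf 1\{t\in C,\ \|v_t\|\le\beta\}\,e\,v_t^\top\Phi_t/\beta,\qquad v_t=Y(\{s\in C':s\prec t\}).$$

There are at most $(T+1)(n+1)^{4w}\le2^p$ such filters. Let $Z$ be the maximum of 1 and their values $r_k$. Define $Z'$ in the same way from $r_{k'}$. Subadditivity gives $\overline{\mathbb E}Z^p\le1+2^p(a_k-1)^p\le(2a_k)^p$, and likewise for $Z'$.

Each of these filters is supported inside its set $C$. The first kind gives (3). The second gives (4), when $\beta$ is the least positive integer that bounds $\|v_t\|$ on $C$. $\square$

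### B.3 The gain from betting the visible sum

For $F\subseteq S$, define

$$\Gamma(F)=2\sum_{s,t\in F:\ s\prec t}\langle Y_s,Y_t\rangle .$$

**Lemma 2.** If $F\subseteq S$ is convex and has width at most $k$, then

$$\big|\Gamma(F)-\|Y(F)\|^2\big|\le12\,w\lambda ZZ'|F|.$$

*Proof.* The quantity $\|Y(F)\|^2-\Gamma(F)$ is the sum of $\langle Y_s,Y_t\rangle$ over ordered pairs in $F$ that are equal or incomparable. Pairs of equal height contribute at most $w|F|$ in absolute value. For every other pair, exactly one dyadic interval has the two heights in different halves.

Fix a dyadic interval. Let $F^-$ and $F^+$ be the parts of $F$ with heights in its lower and upper halves, and let $m=|F^-|+|F^+|$. This interval contributes twice the sum

$$\sum_{t\in F^+}\langle Y_t,Y(F^-\setminus{\downarrow}t)\rangle. \tag{5}$$

Let $B=\{t\in F^+:F^+\cap{\downarrow}t\text{ is narrow}\}$ and $C=F^+\setminus B$. Then $B$ is a down-set of $F^+$ and $C$ is an up-set of $F^+$.

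*Terms with $t\in B$.* The set $B$ is the union of the narrow sets $F^+\cap{\downarrow}t$ over its at most $w$ maximal elements. Taking successive differences partitions $B$ into at most $w$ narrow convex sets. On each part, write

$$Y(F^-\setminus{\downarrow}t)=Y(F^-)-Y(F^-\cap{\downarrow}t).$$

By (3), both vectors on the right have norm at most $Z\sqrt m$. By the narrow versions of (3) and (4), the part contributes at most

$$Z'\sqrt m\cdot Z\sqrt m+Z'\sqrt m\,(1+Z\sqrt m)\le3ZZ'm$$

in absolute value. So $B$ contributes at most $3wZZ'm$.

*Terms with $t\in C$.* For such $t$, no $s\in F^-\setminus{\downarrow}t$ is comparable with any $s'\in F^+\cap{\downarrow}t$. Indeed, $s\prec s'$ would imply $s\prec t$, and the heights exclude $s'\prec s$. As $F^+\cap{\downarrow}t$ is wide, $(\ast)$ shows that $F^-\setminus{\downarrow}t$ is narrow.

Let $A=\bigcup_{t\in C}(F^-\setminus{\downarrow}t)$. The minimal elements of $C$ suffice for this union. Thus $A$ is an up-set of $F^-$ that splits into at most $w$ narrow convex sets. Each $A\cap{\downarrow}t$ splits in the same way. Therefore $Y(A)$ and all $Y(A\cap{\downarrow}t)$ have norm at most $wZ'\sqrt m$. For $t\in C$ we have

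$$Y(F^-\setminus{\downarrow}t)=Y(A)-Y(A\cap{\downarrow}t).$$

By (3) and (4), $C$ contributes at most

$$Z\sqrt m\cdot wZ'\sqrt m+Z\sqrt m\,(1+wZ'\sqrt m)\le3wZZ'm.$$

Hence (5) is at most $6wZZ'm$ in absolute value. The values of $m$ sum to $|F|$ on each of the $\lambda-1$ scales of length at least 2. The total is at most $w|F|+12w(\lambda-1)ZZ'|F|$. $\square$

The next lemma limits how often unseen branches can cancel a gain.

**Lemma 3.** Let $D\subseteq S$ have width at most $k$, and let $Q$ be a down-set of $S$. Let $W_1,W_2,\dots\subseteq S$ be disjoint, with no element of a later set preceding an element of an earlier one. Then there is at most one $i$ for which both $W_i\cap D\cap Q$ and $(W_i\cap D)\setminus Q$ are wide.

*Proof.* Suppose that $i<i'$ both qualify. Take $s\in(W_i\cap D)\setminus Q$ and $t\in W_{i'}\cap D\cap Q$. We cannot have $s\prec t$, since $Q$ is a down-set. We cannot have $t\prec s$, by the ordering of the sets. These two wide subsets of $D$ contradict $(\ast)$. $\square$

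### B.4 Securing the gain

**Lemma 4.** With $\kappa=130w^3\lambda^3$,

$$\overline{\mathbb E}\|Y(S)\|^p\le2\,\big(4wp(\kappa+1)\big)^p\,(216\,\lambda L\,a_ka_{k'})^{p/2}.$$

*Proof.* **Step 1: layers.** Put $\theta_j=(1+1/\kappa)^{j/p}$ for $j\ge0$. For $t\in S$, define $j(t)$ recursively as the least $j\ge0$ such that every down-set $D$ of

$$\{s\in S:\ s\prec t,\ j(s)=j\}$$

has $\|Y(D)\|<\theta_j$. This index is predictable. If $s\prec t$ then $j(s)\le j(t)$, because a down-set that disqualifies an index for $s$ also disqualifies it for $t$. So the layers $S_j=\{t\in S:j(t)=j\}$ are convex. Let $J$ be the largest index used, with $J=0$ if $S$ is empty.

For $t\in S_j$, every down-set of $S_j\cap{\downarrow}t$ has a sum of norm at most $\theta_j+1\le2\theta_j$. Any down-set $D$ of $S_j$ is a union of at most $w$ sets $P_i$ of the form $S_j\cap{\downarrow}t$ with $t\in S_j$, and

$$Y(D)=\sum_i\Big[Y(P_i)-Y\Big(P_i\cap\bigcup_{i'<i}P_{i'}\Big)\Big].$$

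Therefore

$$\|Y(D)\|\le4w\theta_j\quad\text{for every down-set }D\text{ of }S_j. \tag{6}$$

Since $\theta_j/\theta_{j+1}=(1-\frac1{\kappa+1})^{1/p}\le1-\frac1{p(\kappa+1)}$, summing (6) over the layers gives

$$\|Y(S)\|\le4wp(\kappa+1)\,\theta_J. \tag{7}$$

**Step 2: the bet.** For each index $j$ and dyadic interval $I$, define the *window* $W=\{t\in S_j:h(t)\in I\}$ and write $\theta_W=\theta_j$. Windows are convex, and each $t\in S$ lies in one window per scale. On a fixed scale, the windows in lexicographic order of $(j,I)$ satisfy the ordering condition of Lemma 3.

Bet zero outside $S$, and for $t\in S$ bet

$$b_t=2\theta_{j(t)}^{p-2}\,\Phi_t^\top\sum_{W\ni t}Y(\{s\in W:s\prec t\}).$$

This is predictable, and its gain is $\mathcal G=\sum_W\theta_W^{p-2}\Gamma(W)$. We claim that

$$\frac{\mathcal G}{w^3\lambda}\ \ge\ \theta_J^p-65-27\lambda ZZ'L\,\theta_J^{p-2}. \tag{8}$$

This is clear when $S$ is empty, so assume otherwise.

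**Step 3: losses caused by branching.** Let $D_1,\dots,D_q$ be the sets $S\cap{\downarrow}t$ for the maximal elements $t$ of $S$. Then $q\le w$, these sets cover $S$, and each has width at most $k$ and size at most $L$. Number them so that $D_1$ meets $S_J$.

For a window $W$, put $F_c=W\cap D_c$ and $E_c=F_c\cap\bigcup_{c'<c}D_{c'}$. Both are down-sets of $W$, so

$$\Gamma(W)=\sum_c\big(\Gamma(F_c)-\Gamma(E_c)\big).$$

Indeed, a pair $s\prec t$ in $W$ is counted only at the least $c$ with $t\in D_c$. By Lemma 2,

$$\Gamma(W)\ge\sum_c\big(\|Y(F_c)\|^2-\|Y(E_c)\|^2\big)-24w\lambda ZZ'\sum_c|F_c|.$$

In the first sum, the term $c=1$ equals $\|Y(W\cap D_1)\|^2$. For $c>1$ there are three cases.

- If $E_c$ is narrow, (3) shows that the term is at least $-Z'^2|F_c|$.
- If $F_c\setminus E_c$ is narrow, the term is at least $-2\|Y(E_c)\|\,\|Y(F_c\setminus E_c)\|\ge-2ZZ'|F_c|$.
- If both are wide, the term is at least $-64w^2\theta_W^2$. This follows from (6), since $E_c$ is a difference of two nested down-sets of its layer.

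Apply Lemma 3 with $D=D_c$ and $Q=\bigcup_{c'<c}D_{c'}$. It shows that the third case occurs at most once for each $c$ and each scale, hence at most $w\lambda$ times. Also $\sum_W\sum_c|F_c|\le\lambda wL$. Thus

$$\mathcal G\ge\sum_W\theta_W^{p-2}\|Y(W\cap D_1)\|^2-64w^3\lambda\,\theta_J^p-26w^2\lambda^2ZZ'L\,\theta_J^{p-2}. \tag{9}$$

**Step 4: every completed layer earns a gain.** Fix $j<J$ and let $L_j=|S_j\cap D_1|$. Since $D_1$ contains an element of index $J$, there is a down-set $D^*$ of $S_j$ with $D^*\subseteq D_1$ and $\|Y(D^*)\|\ge\theta_j$.

Call a window $W$ of layer $j$ *split* if both $W\cap D^*$ and $(W\cap D_1)\setminus D^*$ are wide. Apply Lemma 3 with $D=D_1$ and with $Q$ the down-set of $S$ generated by $D^*$, which satisfies $Q\cap S_j=D^*$. It shows that each scale has at most one split window.

Start from the window $S_j$, and repeatedly halve any split window whose interval has length greater than 1. This partitions $S_j$ into at most $\lambda$ windows, each either unsplit or of a single height.

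- For an unsplit window, (3) gives $\|Y(W\cap D^*)\|\le\|Y(W\cap D_1)\|+Z'\sqrt{L_j}$.
- For a window of a single height, $\|Y(W\cap D^*)\|\le\min\{w,L_j\}\le\sqrt{wL_j}$.

So some window $W$ of layer $j$ satisfies $\theta_j/\lambda\le\|Y(W\cap D_1)\|+Z'\sqrt{wL_j}$. For this window,

$$\|Y(W\cap D_1)\|^2\ge\frac{\theta_j^2}{2\lambda^2}-wZ'^2L_j .$$

Insert this in (9) for each $j<J$. Using $\sum_jL_j\le L$ and $\sum_{j<J}\theta_j^p=\kappa(\theta_J^p-1)$, we obtain

$$\mathcal G\ge65w^3\lambda(\theta_J^p-1)-64w^3\lambda\,\theta_J^p-27w^2\lambda^2ZZ'L\,\theta_J^{p-2}.$$

This implies (8).

**Step 5: moments.** For $\theta,y\ge0$ we have $\theta^{p-2}y\le\frac12\theta^p+\frac12(2y)^{p/2}$, by considering whether $\theta^2\ge2y$. Thus (8) gives

$$\theta_J^p\le130+(54\lambda L\,ZZ')^{p/2}+\frac{2\mathcal G}{w^3\lambda}.$$

Lemma 1 and the inequality $xy\le(x^2+y^2)/2$, applied to $x=(Z/2a_k)^{p/2}$ and $y=(Z'/2a_{k'})^{p/2}$, give $\overline{\mathbb E}(ZZ')^{p/2}\le(4a_ka_{k'})^{p/2}$. Since $\mathcal G$ is a gain,

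$$\overline{\mathbb E}\,\theta_J^p\le130+(216\lambda La_ka_{k'})^{p/2}\le2(216\lambda La_ka_{k'})^{p/2}.$$

Together with (7), this proves the lemma. $\square$

### B.5 Proof of Proposition 1

Write $S^L$ for the set $S$ defined with parameter $L$. If $\operatorname{supp}\Phi$ has width at most $k$ and exactly $L$ elements, then $S^L=\operatorname{supp}\Phi$. Hence

$$r_k(\Phi)^p\le\sum_{L=1}^TL^{-p/2}\|Y(S^L)\|^p .$$

Apply Lemma 4, use $2T\le2^p$, and take the supremum over $\Phi$. This yields

$$a_k-1\le8wp(\kappa+1)\sqrt{216\lambda\,a_ka_{k'}}\le15720\,w^4\lambda^4p\sqrt{a_ka_{k'}},$$

which proves (2). Since $a_k$ is finite, $a_k\le\Lambda^2a_{\lfloor k/2\rfloor}$. After $\lfloor\log_2w\rfloor+1$ halvings we reach $a_0=1$, so $a_w\le K$.

Take the identity filter and put $M=\|\sum_tX_t\|$. Then $\overline{\mathbb E}(M/\sqrt T)^p\le(a_w-1)^p<K^p$. So some betting rule has gain at least $(M/\sqrt T)^p-K^p$ on every history. Multiply this rule by $\sqrt T/(pK^{p-1})$. By Bernoulli's inequality, its gain becomes at least

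$$\frac{K\sqrt T}{p}\Big[\Big(\frac M{K\sqrt T}\Big)^p-1\Big]\ge M-K\sqrt T.\qquad\square$$

### B.6 Proof of Theorem 1

Step 3 of Algorithm 1 gives $\|X_t\|\le1$. It also gives, for every $u\in\mathcal X$,

$$\langle g_t,x_t-u\rangle\le\langle X_t,u-y_t\rangle .$$

If $X_t=-g_t$, this follows from $\langle g_t,x_t\rangle\le\langle g_t,y_t\rangle$. In the other case $\langle X_t,y_t\rangle=0$, and $\langle g_t,x_t\rangle\langle x_t,u\rangle\ge\langle g_t,x_t\rangle$ because $\langle g_t,x_t\rangle<0$. By convexity of the losses,

$$R_T(U)\le\sum_t\langle X_t,\bar u-b_t\rangle+\sum_t\langle X_t,u_{i_t}-\bar u-z_t\rangle .$$

The run is a history in the sense of Definition 1, so (1) bounds the first sum by $K\sqrt T$.

The second sum vanishes if $\nu=0$. Otherwise, suppose that agent $i$ is active in $T_i$ rounds, and let $V_i$ be the sum of their vectors $X_t$. These rounds contribute at most

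$$\langle V_i,u_i-\bar u\rangle-\frac\eta2\|V_i\|^2+\frac{\eta T_i}2\le\frac{\|u_i-\bar u\|^2}{2\eta}+\frac{\eta T_i}2 .$$

The sum over $i$ is at most $\nu\sqrt{(N-1)T}$. $\square$

## C PROOF OF THEOREM 2

We build a graph in which an agent cannot tell five parallel chains from a fork with five branches. We then compose this graph with itself and realize it as a network.

**Definition 2.** A *gadget* consists of a graph, an ordered list of slots with positive integer weights, and an assignment of each vertex to a slot. Write $c_v$ for the weight of the slot of $v$. The gadget also has random variables $\tau\in\{\pm1\}$ and $\varepsilon_v\in\{0,\pm1\}$. A vertex is *active* if $\varepsilon_v\neq0$, and each slot must contain at most one active vertex.

The *past* of an active vertex $v$ is the set of other vertices from which $v$ can be reached by a path of active vertices in increasing slots. The gadget is *fair* if, for every $v$, the sign $\varepsilon_v$ is uniform conditional on $v$ being active, on its past, and on the signs in its past. Put $\mu_v=\mathbb E[\tau\varepsilon_v]$.

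**Lemma 5.** For every $k\ge1$ there is a fair gadget on a graph $H_k$ with $18750^k$ vertices and independence number $5^k$, such that:

- the squared weights of the slots sum to $25^k$;
- all $\mu_v$ are nonnegative, and $\sum_vc_v\mu_v=12^k$.

### C.1 Proof of Lemma 5 for $k=1$

**Graph.** The vertices are the points $q\in\mathbb Z_5^5$ and the pairs $(q,j)$, where $j\in\mathbb Z_5$ indexes a coordinate. A *$j$-line* is a set of five points that agree outside coordinate $j$. All pairs of vertices are adjacent, except for the following:

- $\{q,q'\}$, $\{(q,j),q'\}$ and $\{(q,j),(q',j)\}$, for $q\neq q'$ on a common $j$-line;
- $\{(q,j),(q,j')\}$, for $j\ne j'$.

A line is an independent set of size 5. No independent set is larger:

- If it contains $(q,j)$ and $(q,j')$ with $j\neq j'$, all its members have the form $(q,j'')$.
- If it contains $(q,j)$ and no other pair based at $q$, its other members have the form $q'$ or $(q',j)$, with $q'\neq q$ on the $j$-line through $q$. Since $q'$ and $(q',j)$ are adjacent, there are at most four of them.
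- If it contains only points, any two differ in exactly one coordinate, so they lie on one line.

**Slots.** Five slots of weight 1 are followed by five slots of weight 2, so the squared weights sum to 25. Index each group by $\mathbb Z_5$. Assign $q$ to slot $\sum_iq_i$ of the first group, and $(q,j)$ to slot $j+\sum_iq_i$ of the second.

**Signs.** Draw $q$, $j$ and $\tau$ uniformly and independently. Choose one of two scenarios by an independent fair coin.

- *Parallel:* set $\varepsilon_{q'}=\varepsilon_{(q',j)}=\tau$ for the five points $q'$ on the $j$-line through $q$.
- *Fork:* set $\varepsilon_q=-\tau$, and $\varepsilon_{(q,j')}=\tau$ for all five $j'$.

All other signs are zero. In both scenarios the active vertices occupy distinct slots.

An active point has an empty past and a uniform sign. An active pair $(q',j')$ has past $\{q'\}$ in both scenarios. Given either scenario, this pair is active with probability $5^{-5}$, and $\varepsilon_{q'}$ is then uniform. Its own sign equals $\varepsilon_{q'}$ in the parallel scenario and $-\varepsilon_{q'}$ in the fork scenario. So the gadget is fair.

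Finally, each point has $\mu_v=\frac12(5-1)5^{-5}=2\cdot5^{-5}$, and each pair has $\mu_v=5^{-5}$. Hence $\sum_vc_v\mu_v=2+2\cdot5=12$.

### C.2 Proof of Lemma 5 for $k>1$

Let $H_k$ have vertices $(v,z)$ with $v\in H_1$ and $z\in H_{k-1}$. Join $(v,z)$ and $(v',z')$ if $v$ and $v'$ are adjacent, or if $v=v'$ and $z,z'$ are adjacent. An independent set projects to an independent set of $H_1$, and each of its fibers is independent in $H_{k-1}$. Conversely, products of independent sets are independent. So the independence number is $5^k$.

The slots are pairs of slots in lexicographic order, and their weights multiply. Draw $(\tau,\varepsilon)$ from the gadget on $H_1$. For each $v$, draw an independent copy $(\tau^v,\varepsilon^v)$ of the gadget on $H_{k-1}$. Set

$$\varepsilon_{(v,z)}=\varepsilon_v\,\tau^v\,\varepsilon^v_z .$$

Then $\mu_{(v,z)}=\mu_v\mu_z$, which gives the numerical claims.

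It remains to check fairness. The past of $(v,z)$ consists of the active vertices in the fibers over the past of $v$, together with the past of $z$ in its own fiber. Condition on $v$ being active, on its past and the signs there, and on all copies other than copy $v$. This fixes the first part of the past and its signs.

Under this conditioning, $\varepsilon_v$ is uniform and independent of copy $v$. So $\varepsilon_v\tau^v$ is also independent of copy $v$, and we condition on it too. The signs in the fiber over $v$ are now a fixed sign times those of a fair gadget. Fairness follows by induction. $\square$

### C.3 The network and the losses

Start with one agent for each vertex of $H_k$, and no edges among these agents. For each edge of $H_k$, add a relay agent adjacent to its two endpoints. Add one further relay $r_0$, and make all relays pairwise adjacent. Finally attach a path $r_0-o'-o$.

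The network is connected. Two vertices of $H_k$ have intersecting neighborhoods in the network exactly when they are adjacent in $H_k$. The neighborhood of $o$ meets none of theirs. A packing contains at most $5^k$ vertices of $H_k$, at most one relay, and at most one of $o,o'$. Thus $5^k\le\rho\le5^k+2$, and $N\le18750^{2k}\le\rho^{13}$.

Let $m=\lfloor T/25^k\rfloor\ge T/(2\cdot25^k)$. Give the slots consecutive blocks of rounds, with $c^2m$ rounds for a slot of weight $c$. Draw the gadget before play begins. An active vertex $v$ plays all rounds of its block. Agent $o$ plays all other rounds, with loss zero.

For the block of $v$, draw fresh independent uniform signs $\xi_t$. Let $\zeta$ be the sign of their sum, with $\zeta=1$ in a tie. Use the losses

$$\ell_t(x)=-\varepsilon_v\,\zeta\,\xi_t\,x .$$

**Loss of the algorithm.** Relays are never active, and nothing sent by $o$ reaches a vertex of $H_k$. So the information of $v$ at the start of its block is determined by the algorithm's random bits, the past of $v$, and the losses in the blocks of that past. The clock adds nothing, because each vertex has a fixed block.

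Given this information, fairness makes $\varepsilon_v$ uniform, and it is independent of the fresh signs $\xi_t$. The coefficients $\varepsilon_v\zeta\xi_t$ in the block are therefore independent uniform signs. Each prediction is made before its coefficient is revealed, so the algorithm's expected loss is zero.

**Loss of the comparator.** The block of $v$ gives the point $\tau$ the loss $-\tau\varepsilon_v|\sum_t\xi_t|$. Khintchine's inequality states that a sum of $m'$ independent uniform signs has expected absolute value at least $\sqrt{m'/2}$. Since every $\mu_v\ge0$, the expected regret against $\tau$ is at least

$$\sum_v\mu_v\,c_v\sqrt{m/2}=12^k\sqrt{m/2}\ge\tfrac12(12/5)^k\sqrt T .$$

By averaging, some fixed sequence of activations and losses has at least this expected regret. Finally, $5^k\ge5\rho/7$ and $\log_5(12/5)>0.54$, so the bound is at least $0.4\,\rho^{0.54}\sqrt T$. $\square$
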